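# The Accuracy of Parallel Characteristical Algorithms at Termination: Sharp Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parallel characteristical algorithm stops when one of the $p$ intervals chosen for new trials has length at most $\varepsilon$. We study its worst-case error for univariate $L$-Lipschitz functions, starting from the ends and the midpoint of the domain and using a fixed estimate $rL$ that ensures global convergence. For $p=1$ the error is of order $\varepsilon$. For the information algorithm with $p=2$ we prove that it is of exact order $\varepsilon^\theta$, $\theta=\ln\rho/\ln\frac{2r}{r-1}<1$, where $\rho=1+\sqrt2$ for $2<r<1+\sqrt2$ and $\rho=(3+\sqrt5)/2$ for $1+\sqrt2<r<2+\sqrt5$. In these ranges the largest speed up is of order $\varepsilon^{\theta-1}/\ln(1/\varepsilon)$. For $r>2+\sqrt5$ the order $\varepsilon$ is restored. As $p$ grows, the exponent tends to $\ln2/\ln\frac{2r}{r-1}$ for both the information and the broken lines methods. Examples with an adaptive estimate and with a space-filling curve are also given.

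**Key words:** global optimization, parallel computations, characteristical algorithms, stopping rule, lower bounds.

## 1. Introduction

In this paper we ask what accuracy a parallel global optimization algorithm has reached when it stops. Grishagin, Sergeyev and Strongin [2] introduced the class of parallel characteristical algorithms, which make trials simultaneously in the $p$ intervals with the largest characteristics. They proved global convergence and bounded the share of redundant trials for two processors (see also [8, 10]). Their stopping rule, (3.11) in [2], ends the search when *at least one* chosen interval has length at most a preset accuracy $\varepsilon$. The same rule appears in later work, e.g. [7], and speed up is measured with it.

For $p=1$ this rule certifies an error $O(\varepsilon)$. The cost of certified sequential search has been studied in detail [1, 3, 11]. For $p>1$ the theorems of [2] concern infinite trial sequences, and we know of no estimate of the error at termination. We show that these theorems cannot be strengthened to the sequential guarantee, and we determine how much is lost. For a fixed estimate of the Lipschitz constant and the three initial points of Section 2, the results are as follows.

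- For the information algorithm with two processors we find the exact orders of the worst error and of the largest speed up, for all but two values of $r>2$. The exponent jumps at $r=1+\sqrt2$.
- For the information and broken lines methods we find the best exponent valid for all $p$.
- Among the homogeneous algorithms defined below, only those with midpoint trials keep the error $O(\varepsilon)$ for every $p$.

Superlinear speed up is attributed in [2, 7] to adaptive estimation of the Lipschitz constant. In branch and bound it is known to arise from a changed order of search [4]. Our examples have a different cause: nested intervals in two places shrink at different geometric rates, and the faster sequence ends the search. Two tools are standard: the halving of the depth of a saw-tooth minorant (see [3, 5, 9]) and the hiding of a minimum between trial points.

Section 2 fixes the algorithms. Section 3 gives guarantees for any $p$, and Section 4 sharpens them for $p=2$. Section 5 contains the matching lower bounds. Adaptive and multidimensional algorithms are treated in Section 6, and conclusions are drawn in Section 7.

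## 2. Algorithms and the Stopping Rule

Let $\phi$ be $L$-Lipschitz on $[0,1]$, with minimum $\phi^*$, and let $\phi_I$ be its minimum over an interval $I$. The initial trials are made at $0,1/2,1$. Each iteration selects the $p$ intervals of the current partition with the largest characteristics (all intervals, if there are fewer) and splits each by a trial. Ties are resolved by any rule depending only on the trial data. The iteration is the last one if

$$\min\{|I|: I\text{ is selected}\}\le\varepsilon. \tag{2.1}$$

Let $I$ have end values $u,w$ and slope $\eta=|u-w|/|I|$. We call an algorithm *homogeneous* if its characteristic is

$$R(I)=g(\eta)|I|-\frac{u+w}{2} \tag{2.2}$$

and its trial lies at distance $s(\eta)|I|$ from the end with the smaller value. Here $g$ and $s$ are continuous on $[0,L]$, $g>L/2$, $0<s<1$ and $s(0)=1/2$.

EXAMPLE 1. *The broken lines method* [5, 9] has $m=rL$, $r>1$, $g=m/2$ and

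$$s(\eta)=\tfrac12(1-\eta/m). \tag{2.3}$$

EXAMPLE 2. *The information algorithm* [10] has $m=rL$, $r>2$, the rule (2.3) and $g(\eta)=(m+\eta^2/m)/4$. This is its usual characteristic divided by 4. (Formula (2.14) of [2] is printed with $r$ in the numerator of the second term. That version is also homogeneous, and Theorems 1 and 4 cover it.)

In both examples, $g>L/2$ is the usual condition of global convergence. Put

$$g_1=\max g,\quad 2\gamma=\min g-\frac L2,\quad \nu=\max_\eta\max\{s,1-s\},\quad a=\frac{r-1}{2r}.$$

The intervals that can arise for a given $\phi$ form two binary trees, which do not depend on $p$. The ratio of the length of a child to that of its parent lies in $[1-\nu,\nu]$. For the rule (2.3), $1-\nu=a$. The Lipschitz condition gives $\phi_I\ge(u+w-L|I|)/2$, so

$$2\gamma|I|-\phi_I\le R(I)\le g_1|I|-\min\{u,w\}. \tag{2.4}$$

Let $Q_p$ be the number of iterations. Denote by $E_p(\varepsilon)$ the supremum of the error (the best trial value minus $\phi^*$), and by $S_p(\varepsilon)$ the supremum of the speed up $Q_1/Q_p$. Both suprema are over all $L$-Lipschitz functions.

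The *last partition* is the one at the beginning of the last iteration, and $f$ is the best value at its points. All our results hold whether or not the trials of the last iteration are executed. We take $\varepsilon<1/4$. The letter $C$ denotes positive constants independent of $\varepsilon$ and $\phi$, and $\asymp$ means equality up to such constants.

For $p=1$ the short interval in (2.1) has the largest characteristic. By (2.4), every interval $J$ of the last partition that contains a global minimizer satisfies $2\gamma|J|-\phi^*\le g_1\varepsilon-f$. Hence

$$f-\phi^*\le g_1\varepsilon,\qquad |J|\le g_1\varepsilon/(2\gamma). \tag{2.5}$$

## 3. Guarantees for Any Number of Processors

Fix a run and subtract a constant from $\phi$ so that $f=0$. All intervals that appear up to the last partition then have nonnegative end values, so $R(I)\le g_1|I|$ for them.

Fix $\sigma\in(0,\gamma]$ and call $J$ *suspect* if $\phi_J\le\sigma|J|$. Ancestors of a suspect interval are suspect. By (2.4), a suspect interval satisfies

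$$R(J)\ge\gamma|J|. \tag{3.1}$$

LEMMA 1. *Let $0<\theta\le1$. Suppose that, in every run with $p$ processors, all suspect intervals of the last partition have length at most $C\varepsilon^\theta$. Then*

$$E_p(\varepsilon)\le C\varepsilon^\theta,\qquad S_p(\varepsilon)\le C\Big(1+\frac{\varepsilon^{\theta-1}}{\ln(1/\varepsilon)}\Big). \tag{3.2}$$

*Proof.* An interval $J$ of the last partition containing a global minimizer is suspect, and $-\phi^*\le L|J|/2$. This gives the first bound.

Let $I$ be selected by the sequential method before its last iteration. Then $|I|>\varepsilon$. Also $R(I)>-\phi^*\ge0$, because some interval of the current partition contains a global minimizer. Hence $\phi_I<g_1|I|$.

At most $pQ_p$ such intervals are split by the parallel method before its last iteration. Each of the others lies in an interval $J$ of its last partition. The tree rooted at $J$ has at most $|J|/((1-\nu)\ell)$ intervals longer than $\ell$, since splitting all of them leaves pieces of length at least $(1-\nu)\ell$. There are three cases.

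- If $J$ is not suspect, then $\sigma|J|<\phi_J\le\phi_I<g_1|I|$, so $J$ contains at most $C$ intervals $I$.
- If $J$ is suspect but is not selected in the last iteration, then $\gamma|J|\le R(J)\le g_1\varepsilon$. Again it contains at most $C$ of them.
- Each of the at most $p$ remaining intervals contains at most $C\varepsilon^{\theta-1}$ of them.

The last partition has at most $pQ_p+2$ intervals, so $Q_1\le C(Q_p+\varepsilon^{\theta-1})$. Finally, $(1-\nu)^{Q_p-1}\le2\varepsilon$ gives $Q_p\ge C^{-1}\ln(1/\varepsilon)$. ■

Whenever (2.3) is used, we divide $\phi$ by $m$, so that $m=1$ and $L=1/r$. Define the *depth* of an interval by

$$D(I)=\tfrac12(|I|-u-w).$$

The trial lies at distance $D(I)+u$ from the end with value $u$. If its value is $z$, both children have depth

$$\tfrac12(D(I)-z). \tag{3.3}$$

Take $\sigma$ so small that $L+2\sigma<1$. A suspect interval has $u+w\le(L+2\sigma)|J|$, and therefore

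$$u+w\le\kappa D(J),\qquad 2D(J)\le|J|\le(2+\kappa)D(J),\qquad \kappa=\frac{2(L+2\sigma)}{1-L-2\sigma}. \tag{3.4}$$

THEOREM 1. *For every homogeneous algorithm and every $p$, (3.2) holds with $\theta=\ln\nu/\ln(1-\nu)$. For the rule (2.3) it holds with*

$$\theta=\theta_\infty:=\frac{\ln2}{\ln(1/a)}.$$

*The constant in the bound on $E_p$ does not depend on $p$.*

*Proof.* Let $I_K$ be a selected interval of length at most $\varepsilon$, and let $I_0\supset\dots\supset I_K$ be its chain of ancestors, with $|I_0|=1/2$. Then $(1-\nu)^K\le2\varepsilon$.

Let $J$ be a suspect interval of the last partition. Let $J^k\supseteq J$ be the interval of the partition current at the iteration in which $I_k$ is selected. Take the largest $k$ for which $J^k$ is not selected in that iteration. By (3.1) and (2.4),

$$|J^k|\le(g_1/\gamma)|I_k|,\qquad \phi_{I_k}<g_1|I_k|. \tag{3.5}$$

If there is no such $k$, put $k=0$; the first inequality still holds. In either case $J$ lies at least $K-k-1$ generations below $J^k$. Thus $|J|\le C\nu^K$, and Lemma 1 gives the first assertion.

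For the rule (2.3), equations (3.3) and (3.4) show that a suspect interval $n$ generations below an interval $J'$ has length at most $C2^{-n}|J'|$. Choose $j\ge1$ with $g_1\nu^j\le\sigma$. If $k\ge j$, then $I_{k-j}$ is suspect by (3.5), so $|I_k|\le C2^{-k}$. For $k<j$ this bound is trivial. Consequently

$$|J|\le C2^{-(K-k)}|J^k|\le C2^{-K}\le C\varepsilon^{\theta_\infty}.$$

Lemma 1 completes the proof. ■

## 4. The Information Algorithm with Two Processors

With $m=1$, the characteristic of Example 2 can be written as

$$R(I)=\frac{D(I)^2-uw}{|I|}. \tag{4.1}$$

Define $\rho$ and an auxiliary constant $\kappa_0$ as follows.

| Case | Range of $r$ | $\rho$ | $\kappa_0$ |
|---|---|---|---|
| A | $2<r<1+\sqrt2$ | $1+\sqrt2$ | $2$ |
| B | $1+\sqrt2<r<2+\sqrt5$ | $(3+\sqrt5)/2$ | $\sqrt2$ |
| C | $r>2+\sqrt5$ | $1/a$ | $(\sqrt5-1)/2$ |

Put $\theta_2=\ln\rho/\ln(1/a)$. Then $\theta_2<1$ in cases A and B, and $\theta_2=1$ in case C. In all cases $\rho<4$.

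THEOREM 2. *For the information algorithm with $p=2$, in each of the cases A, B, C, the bounds (3.2) hold with $\theta=\theta_2$.*

*Proof.* Write $\theta=\theta_2$. As $\sigma\to0$, the constant $\kappa$ tends to $2/(r-1)<\kappa_0$. Fix $\sigma$ and $\zeta\in(0,1)$ such that

$$\kappa<(1-\zeta)\kappa_0. \tag{4.2}$$

In particular, suspect intervals satisfy $u+w\le2D$ and $|J|\le4D$.

Let $I$ be a selected interval of the last partition with $|I|\le\varepsilon$, and let $J$ be a suspect one. By Lemma 1 it suffices to prove $|J|\le C\varepsilon^\theta$.

**1. Late iterations.** Let $I(Q)\supseteq I$ and $J(Q)\supseteq J$ be intervals of the partition at the beginning of iteration $Q$. Let $M\ge g_1/(\gamma a)$ be a large constant, to be fixed in step 2. Let $Q_0$ be the last iteration for which

$$|J(Q)|\le M|I(Q)|^\theta.$$

This inequality holds for $Q=1$. If $Q_0$ is the last iteration of the run, we are done. Otherwise call the iterations $Q>Q_0$ *late*.

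In a late iteration $|J(Q)|>M|I(Q)|$, so $R(J(Q))>R(I(Q))$. Thus $I(Q)$ can be selected only together with $J(Q)$.

Let $J(Q_0+1)=J_0\supset\dots\supset J_n=J$ be the chain of ancestors of $J$. Split number $i$ divides $J_{i-1}$ into $J_i$ and a sibling $J_i'$. Let $z_i$ be its trial value, and let $u_i$ be the value at the other end of $J_i'$, which we call the *discarded* end. Put

$$D_i=D(J_i)=D(J_i'),\qquad t_i=z_i/D_i,\qquad y_i=D_{i-1}/D_i.$$

By (3.3) and (3.4), $0\le t_i\le\kappa$ and $y_i=2+t_i<4$.

Call split $i$ *joint* if an ancestor $I^i$ of $I$ is split in the same iteration. Let $q$ be the number of joint splits. Then

$$a^q|I(Q_0+1)|\le\varepsilon,\qquad |J_0|\le Ma^{-\theta}|I(Q_0+1)|^\theta.$$

Since $\rho^{-q}=a^{\theta q}$, it remains to prove

$$\prod_{i=1}^n y_i\ge\rho^q/C. \tag{4.3}$$

**2. Tight splits.** Call split $i$ *tight* if both $i$ and $i+1$ are joint. Immediately after a joint split $i$, every interval except $J_i$ and $J_i'$ has characteristic at most $g_1|I^i|$. On the other hand,

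$$R(J_i)\ge\gamma a|J_{i-1}|>g_1|I^i|.$$

So $J_i$ is selected in the very next iteration. If $i$ is tight, the second processor then takes $I^{i+1}$ rather than $J_i'$. Hence $R(J_i')\le g_1|I^i|$.

We have $|J_i'|\le|J_{i-1}|\le16D_i$ and $|I^i|^\theta<16D_i/M$. Therefore (4.1) gives, for every tight split,

$$u_iz_i\ge(1-\zeta_i)D_i^2,\qquad \zeta_i=256g_1|I^i|^{1-\theta}/M. \tag{4.4}$$

The lengths $|I^i|$ decrease geometrically. We can therefore fix $M$, independently of the run, so that every $\zeta_i\le\zeta$, and so that $\sum\zeta_i\le\zeta$ in cases A and B. From $u_i\le\kappa D_{i-1}$, (4.2) and (4.4) we get

$$t_iy_i>1/\kappa_0,\quad\text{and hence}\quad t_i>1/8. \tag{4.5}$$

**3. Case C.** Here $t_iy_i<\kappa_0(2+\kappa_0)=1/\kappa_0$ for all $i$, so no split is tight. Thus $n\ge2q-1$, and $\prod y_i\ge4^q/2$. This proves (4.3).

**4. Blocks.** In cases A and B, consider a maximal block of $k+1$ consecutive joint splits. Renumber its tight splits as $1,\dots,k$, and put

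$$P=\prod_{i=1}^k y_i=D_0/D_k,\qquad W=\prod_{i=1}^k(1-\zeta_i).$$

We shall prove

$$4P\ge W\rho^{k+1}. \tag{4.6}$$

The last split of the block and the following non-joint split each contribute a factor of at least 2 to (4.3). Only the final block can lack the following split. Multiplying (4.6) over all blocks therefore gives (4.3) with $C=2/(1-\zeta)$.

For $k=0$, (4.6) follows from $\rho<4$. Assume $k\ge1$.

**5. Case A.** Each of the $k$ trial points and the two ends of $J_0$ is either discarded once or is an end of $J_k$. So the list $u_1,\dots,u_k$ is obtained from $z_1,\dots,z_k$ by replacing at most two entries with end values of $J_0$. The replaced entries are at least $D_k/8$, and the new ones are at most $2D_0$. Thus $\prod u_i\le(16P)^2\prod z_i$. Multiplying the inequalities (4.4), we obtain

$$W\le\Big(16\prod t_iy_i\Big)^2.$$

The function $\ln(y(y-2))$ is concave in $\ln y$ and vanishes at $y=\rho=1+\sqrt2$. Its tangent there gives

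$$y(y-2)\le(y/\rho)^\chi,\qquad \chi=1+\frac{\rho}{\rho-2}>6.$$

Hence $P/\rho^k\ge16^{-1/6}W$. Since $16^{-1/6}>0.62>\rho/4$, (4.6) follows.

**6. Case B.** We first show that, for $2\le i\le k$, the end discarded at split $i$ is the trial point of split $i-1$.

Suppose not. Scale so that $D_i=1$, and write $v=z_{i-1}$, $z=z_i$. The intervals $J_i,J_{i-1},J_{i-2}$ then have end values $(v,z)$, $(v,u_i)$, $(u_{i-1},u_i)$ and depths $1$, $2+z$, $4+2z+v$. By (3.4), (4.2) and (4.4),

$$v+z<\sqrt2,\qquad v+\frac1z<\sqrt2(2+z),\qquad \frac{(2+z)^2}{v}+\frac1z<\sqrt2(4+2z+v).$$

The left sides are convex for $v,z>0$, and all three relations become equalities at $(v,z)=(1,\sqrt2-1)$. Put $X=v-1$ and $Y=z-\sqrt2+1$. Passing to tangent planes gives

$$X+Y<0,\qquad X<(3+3\sqrt2)Y,\qquad (2+\sqrt2)X+(1+2\sqrt2)(X+Y)>0.$$

The first two inequalities imply $X<0$, and then the third is impossible.

Thus $u_i=z_{i-1}$, and (4.4) becomes $t_{i-1}t_iy_i\ge1-\zeta_i$ for $i\ge2$. For $i=1$ we have $2t_1y_1\ge1-\zeta_1$. Multiplying and using $t_k>1/8$, we get

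$$W\le16\prod t_i^2y_i.$$

The function $\ln(y(y-2)^2)$ is concave in $\ln y$ and vanishes at $y=\rho=(3+\sqrt5)/2$. So

$$y(y-2)^2\le(y/\rho)^\chi,\qquad \chi=1+\frac{2\rho}{\rho-2}>8.$$

Hence $P/\rho^k\ge16^{-1/8}W$. Since $16^{-1/8}>0.70>\rho/4$, (4.6) follows again. ■

## 5. Lower Bounds

We now establish bounds of the form

$$E_p(\varepsilon)\ge\frac{\varepsilon^\theta}{C},\qquad S_p(\varepsilon)\ge\frac{\varepsilon^{\theta-1}}{C\ln(1/\varepsilon)}. \tag{5.1}$$

LEMMA 2. *Let a homogeneous algorithm with $p$ processors make $Q_p$ iterations on an $L$-Lipschitz function $\psi\ge0$. Let $J$ be an interval that contains a zero of $\psi$ and has no trial in its interior, counting those of the last iteration. Suppose that $\psi$ is $L'$-Lipschitz on $J$, where $L'<L$. Then, with $C$ depending on $L'$,*

$$E_p(\varepsilon)\ge|J|/C,\qquad S_p(\varepsilon)\ge|J|/(C\varepsilon Q_p).$$

*Proof.* Let $J=[x',x'']$ have end values $u,w$, and put $h=(L-L')|J|/4$. Define $\phi=\psi$ outside $J$, and

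$$\phi(x)=\max\{u-L(x-x'),\ w-L(x''-x),\ -h\},\qquad x\in J.$$

This function is $L$-Lipschitz. Since $u+w\le L'|J|$, the two sloping lines cross at height at most $-2h$. So $\phi$ attains its minimum $-h$ on a segment of length at least $2h/L$.

The parallel runs on $\phi$ and $\psi$ coincide, so the error is at least $h$. By (2.5), the last sequential partition covers the segment by intervals of length at most $C\varepsilon$. That partition has $Q_1+1$ intervals, which gives the second bound. ■

For $\psi\equiv0$, all intervals produced have length at least $(1-\nu)^2\varepsilon$. Thus $E_p(\varepsilon)\ge\varepsilon/C$ for every $p$.

Call an interval *positive* if $R>0$. For $\psi\ge0$, every interval containing a zero is positive by (2.4). On a linear piece of $\psi$ we have

$$R(I)=(g(\eta)-\eta/2)|I|-\min\{u,w\},$$

so there a nonpositive interval has only nonpositive descendants.

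For the function $\lambda x$, $0<\lambda\le L$, let $B(\lambda)$ be the number of positive intervals in the tree rooted at $[s(\lambda),1]$. It is finite, because $R(I)\le g_1|I|-\lambda s(\lambda)$ in this tree.

LEMMA 3. *Let $0<\lambda_1\le L$, $0<\lambda_2<L$ and $s(\lambda_1)<s(\lambda_2)$. If $p\ge2+B(\lambda_1)+B(\lambda_2)$, then (5.1) holds with $\theta=\ln s(\lambda_2)/\ln s(\lambda_1)$.*

*Proof.* Take

$$\psi(x)=\max\{\lambda_1(1/2-x),\ \lambda_2(x-1/2)\}.$$

The two intervals of generation $k$ adjacent to $1/2$ have lengths $s(\lambda_j)^k/2$, $j=1,2$. The trees rooted at their siblings are scaled copies of the trees defining $B(\lambda_j)$. So each generation has at most $2+B(\lambda_1)+B(\lambda_2)$ positive intervals.

By induction, the positive intervals present in iteration $k+1$ are exactly those of generation $k$, and all of them are selected. The rule (2.1), applied to the left interval, gives $s(\lambda_1)^{Q_p}\ge\varepsilon/C$. In particular, $Q_p\le C\ln(1/\varepsilon)$. After the last iteration the right interval has length

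$$s(\lambda_2)^{Q_p}/2\ge\varepsilon^\theta/C.$$

Apply Lemma 2 to this interval. ■

THEOREM 3. *The bounds (5.1) hold with $\theta=\ln\rho/\ln(1/a)$ in the following situations:*

*(i) $\rho=(3+\sqrt5)/2$ and $r<2+\sqrt5$, for the information algorithm with any $p\ge2$ and for the broken lines method with any $p\ge4$;*

*(ii) $\rho=1+\sqrt2$ and $r<1+\sqrt2$, for the information algorithm with any $p\ge2$.*

*Proof.* (i) Let $m=1$ and $s=(1-\lambda)/2$. For the function $\lambda x$, the interval $[s,1]$ has depth $s^2$, end values $\lambda s$ and $\lambda$, and trial value $\lambda s(2-s)$.

By (4.1), the information algorithm has $B(\lambda)=0$ when $s^3\le\lambda^2$. For the broken lines method $R=D$, so (3.3) gives $B(\lambda)=1$ when $s\le\lambda(2-s)$. Both inequalities are equalities at $\lambda=\sqrt5-2$, where $s=1/\rho$, and both persist for larger $\lambda$. Apply Lemma 3 with $\lambda_2=\sqrt5-2$ and $\lambda_1=L=1/r>\lambda_2$.

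(ii) Put $b=\sqrt2-1$ and $d=1/(2\sqrt2)$. Then $b<L<1/2$, $1-b^2=2b$ and $(1+b)d=1/2$. With $x^\circ=1/2+d$, define

$$\psi(x)=Lx\ \text{ on }[0,d/2],\qquad \psi(x)=b|x-x^\circ|\ \text{ on }[1/2,1],$$

and interpolate linearly on $[d/2,1/2]$. The slope there is $(b-L/2)/(b+1/2)\in(0,L)$, so $\psi$ is $L$-Lipschitz.

The ends of $[1/2,1]$ lie at distances $d$ and $bd$ from $x^\circ$, and its depth is $bd$. Its trial falls between the far end and $x^\circ$, at distance $b^2d$ from $x^\circ$. So the child containing $x^\circ$ is a mirror image of its parent, scaled by $b$. The other child has depth $b^2d$ and end values $bd$ and $b^3d$. By (4.1) its characteristic is zero. This pattern repeats in every generation.

The trial in $[0,1/2]$ falls at $d/2$. The child $[d/2,1/2]$ has depth $(1-L)d/4$, which is less than both its end values $Ld/2$ and $bd$. Hence it is nonpositive. From then on, the interval adjacent to $0$ shrinks by the factor $a$ at each split. Its siblings are nonpositive because $B(L)=0$.

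All these nonpositive intervals lie in linear pieces of $\psi$. Thus every iteration has exactly two positive intervals and selects both. It follows that $a^{Q_p}\ge\varepsilon/C$, while the interval containing $x^\circ$ ends with length $b^{Q_p}/2\ge\varepsilon^\theta/C$. Apply Lemma 2 with $L'=b$. ■

COROLLARY 1. *For the information algorithm in cases A and B,*

$$E_2(\varepsilon)\asymp\varepsilon^{\theta_2},\qquad S_2(\varepsilon)\asymp\frac{\varepsilon^{\theta_2-1}}{\ln(1/\varepsilon)}.$$

*In case C, $E_2(\varepsilon)\asymp\varepsilon$ and $S_2(\varepsilon)$ is bounded.*

*Proof.* Combine Theorems 2 and 3 with the bound $E_2(\varepsilon)\ge\varepsilon/C$. ■

THEOREM 4. *(i) For a homogeneous algorithm with the rule (2.3) and any $\theta>\theta_\infty$, the bounds (5.1) hold for all sufficiently large $p$. Thus $\theta_\infty$ is the best exponent valid for all $p$.*

*(ii) A homogeneous algorithm has $E_p(\varepsilon)=O(\varepsilon)$ for every $p$ if and only if $s\equiv1/2$. Otherwise (5.1) holds with some $\theta<1$ for all sufficiently large $p$.*

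*Proof.* For (i), use Lemma 3 with $\lambda_1=L$ and small $\lambda_2$. Then $s(\lambda_1)=a$, and $s(\lambda_2)\to1/2$ as $\lambda_2\to0$.

For (ii), if $s\equiv1/2$, Theorem 1 applies with $\nu=1/2$. Otherwise $s$ is continuous and nonconstant, so it takes two different values in $(0,L)$, and Lemma 3 applies. ■

Table I lists some values of the exponents. At $r=1+\sqrt2$, $\theta_2$ jumps from about $0.718$ to about $0.784$.

*Table I. Exponents of the worst-case error of the information algorithm.*

| $r$ | 2.1 | 2.4 | 2.5 | 3 | 3.5 | 5 |
|---|---|---|---|---|---|---|
| $p=1$ | 1 | 1 | 1 | 1 | 1 | 1 |
| $p=2$ | 0.658 | 0.715 | 0.799 | 0.876 | 0.935 | 1 |
| $p\to\infty$ | 0.517 | 0.563 | 0.576 | 0.631 | 0.673 | 0.756 |

## 6. Adaptive Estimates and Multidimensional Problems

In practice one takes $m=r\omega$, where $\omega$ is the largest slope observed so far. For the functions in Theorem 3(i), $\omega=L$ from the initial trials onward. That result therefore also holds for the adaptive methods.

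With adaptation the loss can be greater. For the sequential information algorithm, the argument for (2.5) gives an error of at most $m\varepsilon/2$ whenever $m>2L$ holds in the last iteration. For two processors this condition does not even force the error to tend to zero.

EXAMPLE 3. Let $r=3$, $p=2$ and $\varepsilon=\frac9{14}3^{-k}$, $k\ge2$. Begin with $\psi(x)=|x-1/2|/3$ on $[0,5/7]$ and $\psi=1/14$ on $[5/7,1]$. Then $\omega=1/3$ and $m=1$.

The first trial on the right falls at $5/7$, and $[5/7,1]$ has characteristic zero. In each iteration $Q\ge2$ only the two intervals adjacent to $1/2$ are positive. Their lengths are $\frac12 3^{1-Q}$ and $\frac9{14}3^{1-Q}$, so the search does not stop in the first $k$ iterations.

Multiply the value of the left trial in iteration $k$ by $6/5$. Then $m$ becomes $6/5$. Consider any sibling discarded near $1/2$, and let $\Delta$ be the length of its parent. By (2.2), its characteristic is now less than $(0.216-2/9)\Delta<0$. Hence exactly three intervals are positive: $[5/7,1]$ and the two adjacent to $1/2$. The latter two have length at most $\varepsilon$, so iteration $k+1$ is the last.

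Let $\phi$ interpolate linearly the values obtained in the first $k$ iterations, the initial values, and the value $\phi(6/7)=0$. On $[5/7,6/7]$, replace the segment by a V with slopes $\pm11/20$. Then $L=11/20$ and $\phi^*=-1/280$. No trial has a negative value, including the possible last trial at $6/7$. Thus $m>2L$ at termination, but the error is $1/280$ for every $k$.

A power loss also occurs under reduction by a space-filling curve. Let $H:[0,1]\to[0,1]^N$ be a Hilbert curve [6, 10]. For each $j$ it maps the $2^{jN}$ dyadic intervals of length $2^{-jN}$ onto the $2^{jN}$ distinct dyadic cubes of side $2^{-j}$. The points $H(0)$ and $H(1)$ are different vertices of the unit cube. In the maximum norm these properties imply

$$\|H(x)-H(x')\|\le4|x-x'|^{1/N},\qquad \|H(x)-H(e)\|\ge\tfrac12|x-e|^{1/N},\quad e=0,1. \tag{6.1}$$

For a 1-Lipschitz function $\Phi$ on the cube, apply Example 1 or 2 to $\Phi\circ H$ with $m=4r$ and the usual changes [7, 10]:

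- replace $|I|$ by $|I|^{1/N}$ in (2.1), (2.2) and the definition of $\eta$;
- use $s(\eta)=\frac12(1-(\eta/4)^N/r)$.

Assume $r>2^{1-1/N}$ for Example 1 and $r>2^{2-1/N}$ for Example 2. Inequality (4.10) of [2] gives $u+w\le2\phi_I+4\cdot2^{1-1/N}|I|^{1/N}$. So (2.4) holds with $|I|^{1/N}$ in place of $|I|$ and some $\gamma>0$, and the sequential error is $O(\varepsilon)$.

THEOREM 5. *For each of these algorithms and each $N\ge2$ there is $\theta<1$ such that, for all sufficiently large $p$, the worst-case error over 1-Lipschitz functions on the cube is at least $\varepsilon^\theta/C$.*

*Proof.* Take

$$\Psi(v)=\min\{\|v-H(0)\|,\ \|v-H(1)\|/16\}.$$

By (6.1), a positive interval $I$ lies within distance $C|I|$ of $0$ or $1$. Intervals of the trees with lengths in $(\nu\ell,\ell]$ do not overlap, so at most $C$ of them are positive. All intervals appearing in the first $Q$ iterations have length at least $a^Q/2$. Hence at most $B_0Q$ of them are positive, where $B_0$ does not depend on $p$.

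The interval adjacent to $0$ is positive. An iteration that omits it must select $p$ other positive intervals. So it is split at least $(1-B_0/p)Q$ times in $Q$ iterations.

By (6.1), once this interval is short, each split multiplies its length by at most $\alpha=\frac12(1-8^{-N}/r)$. Each split of the interval adjacent to $1$ multiplies its length by at least $\beta=\frac12(1-16^{-N}/r)>\alpha$. The stopping rule gives

$$\alpha^{(1-B_0/p)Q_p}\ge\varepsilon^N/C.$$

Fix $\theta$ with $\ln\beta/\ln\alpha<\theta<1$. For large $p$, the interval adjacent to $1$ ends with length at least $\beta^{Q_p}/2\ge\varepsilon^{N\theta}/C$.

The image of this interval contains a dyadic cube with vertex $H(1)$ and side $\ell\ge\varepsilon^\theta/C$, and no trial is mapped into the interior of that cube. Let $v_0$ be its centre, and put

$$\Phi(v)=\min\{\Psi(v),\ \|v-v_0\|-\ell/4\}.$$

If $t=\|v-v_0\|\ge\ell/2$, then $t-\ell/4\ge(t+\ell/2)/16\ge\Psi(v)$. So $\Phi=\Psi$ at all trial points. The function $\Phi$ is 1-Lipschitz, and the error is at least $\ell/4$. ■

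## 7. Conclusion

The stopping rule (2.1) can lose a power of $\varepsilon$ even when the conditions of global convergence hold. For a fixed estimate of the Lipschitz constant, the exact loss has been found for the univariate information algorithm with two processors. The limiting exponent for many processors has been found for the information and broken lines methods. The same mechanism produces unbounded speed up without any adaptive estimation.

These are worst-case results, and the extremal functions depend on $\varepsilon$. They do not show that the searches reported in [2] stopped prematurely. We have not determined the exact exponents for fixed $p\ge3$, for the broken lines method with fixed $p\ge2$, or for $N\ge2$. Nor have we determined the exact orders at $r=1+\sqrt2$ and $r=2+\sqrt5$.

The loss can be avoided by applying the length test only to the interval with the largest characteristic. The proof of (2.5) then works for every $p$. Speed up measured with that rule compares searches having the same guaranteed accuracy.

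## References

1. Bachoc, F., Cesari, T., and Gerchinovitz, S. (2021), Instance-Dependent Bounds for Zeroth-order Lipschitz Optimization with Error Certificates, arXiv:2102.01977.
2. Grishagin, V.A., Sergeyev, Ya.D., and Strongin, R.G. (1997), Parallel Characteristical Algorithms for Solving Problems of Global Optimization, *Journal of Global Optimization* **10**, 185–206.
3. Hansen, P., Jaumard, B., and Lu, S.-H. (1991), On the Number of Iterations of Piyavskii's Global Optimization Algorithm, *Mathematics of Operations Research* **16**, 334–350.
4. Lai, T.-H., and Sahni, S. (1984), Anomalies in Parallel Branch-and-Bound Algorithms, *Communications of the ACM* **27**, 594–602.
5. Piyavskii, S.A. (1972), An Algorithm for Finding the Absolute Extremum of a Function, *USSR Computational Mathematics and Mathematical Physics* **12**(4), 57–67.
6. Sagan, H. (1994), *Space-Filling Curves*, Springer, New York.
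7. Sergeyev, Ya.D. (1999), Parallel Information Algorithm with Local Tuning for Solving Multidimensional GO Problems, *Journal of Global Optimization* **15**, 157–167; arXiv:1103.6006.
8. Sergeyev, Ya.D., and Grishagin, V.A. (1994), A Parallel Method for Finding the Global Minimum of Univariate Functions, *JOTA* **80**, 513–536.
9. Shubert, B.O. (1972), A Sequential Method Seeking the Global Maximum of a Function, *SIAM Journal on Numerical Analysis* **9**, 379–388.
10. Strongin, R.G., and Sergeyev, Ya.D. (2000), *Global Optimization with Non-Convex Constraints: Sequential and Parallel Algorithms*, Kluwer, Dordrecht.
11. Zhao, R. (2026), The Instance-Dependent Price of Certified Lipschitz Optimization, arXiv:2612.00986.
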